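# A Short Proof of the Frequency-Domain Stability Test for Reset Control Systems with a GFORE or a Clegg Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dastjerdi, Astolfi and HosseinNia have proposed a frequency-domain stability test for loops with a first order reset element, a stable base linear system and a reset coefficient in $(-1,1)$. In this paper a short proof of their theorem is given for the generalized first order reset element and the Clegg integrator. One term, proportional to the absolute value of the reset state, is added to the usual quadratic Lyapunov function. No analysis of the spacing of the reset instants is then needed, and the original hypotheses yield exponential input-to-state stability. The remaining case of the theorem, the proportional Clegg integrator, is false as stated, and an explicit counterexample is given. A known correction of the test for that element is proved in the same way, under a relative degree condition and for shaping filters with non-zero static gain.

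## 1 Introduction

Reset controllers are used in precision motion systems, where the plant is often known only through its measured frequency response. The basic first order elements are the Clegg Integrator (CI) [2], the Generalized First Order Reset Element (GFORE) and the Proportional Clegg Integrator (PCI).

A standard stability tool for such loops is the $H_\beta$ condition of Beker, Hollot, Chait and Han [1], which asks for parameters that make a certain transfer function strictly positive real. Dastjerdi, Astolfi and HosseinNia [3,4] have replaced this search by a test on a planar curve, the Nyquist Stability Vector (NSV). Their main result is [4, Theorem 1].

The proof in [4] selects the parameters by a quadrant-by-quadrant analysis taken from [3], checks the limits at zero and infinite frequency, and verifies controllability and observability. Uniform bounded-input bounded-state (UBIBS) stability is the delicate part, because a reset can increase the quadratic Lyapunov function when the reference is not zero. It is treated in [4, Lemma 1], which adapts the boundedness proof of [1] and relies on a lower bound for the time between resets.

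The later extension by Hosseini and HosseinNia [5] quotes the same lemma. Other results for reset systems with inputs use time regularization [9], or assume a quadratic function of the tracking error that does not increase at resets [10]. It is also pointed out in [5] that the derivation in [4] is not valid for elements with feedthrough, such as the PCI, and the corrected NSV is derived there.

In this paper [4, Theorem 1] is proved for the GFORE and the CI by means of the function
$$W=x^TPx+kM|x_r|,$$
in which $x_r$ is the reset state and $M$ bounds the input. The quadratic term is that of [1], and the half-plane interpretation of the NSV is that of [3,4]. The second term, which appears to be new, loses at each reset at least as much as the first one gains. Consequently, the assumptions of [4] on the reset instants and the restriction to Bohl inputs are dropped. The only results quoted are two textbook forms of the Kalman–Yakubovich lemma. The PCI case cannot be proved as stated, since an unstable loop satisfies all of its hypotheses.

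Section 2 describes the system and states the basic estimate. The stability test is proved in Section 3, the counterexample is given in Section 4, and Section 5 concludes.

## 2 Preliminaries

The loop of [4] contains a strictly proper plant $G$, proper linear controllers $C_{L_1}$ and $C_{L_2}$, a proper stable shaping filter $\mathcal C_s$, and a reset element. Each block is minimally realized. With external input $w=[r\ \ d]^T$, the interconnection is
$$u_1=C_{L_1}(r-y),\qquad y=G(C_{L_2}u_r+d),\qquad e_r=\mathcal C_su_1 .$$
The reset element obeys
$$\dot x_r=A_rx_r+u_1,\qquad u_r=C_rx_r+D_ru_1,$$
and $x_r$ is reset to $\gamma x_r$ when $e_r=0$. Its base transfer function is $C_R(s)=C_r/(s-A_r)+D_r$. With $\omega_r>0$, the triple $(A_r,C_r,D_r)$ is $(-\omega_r,\omega_r,0)$ for the GFORE, $(0,1,0)$ for the CI, and $(0,\omega_r,1)$ for the PCI.

Let $\zeta$ collect the states of the linear blocks and let $x=[x_r\ \ \zeta^T]^T$. The base linear system and the reset law take the form
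$$\dot x=\bar Ax+\bar Bw,\qquad e_r=C_e\zeta+D_er,\tag{1}$$
$$x_r(t^+)=\gamma x_r(t),\qquad \zeta(t^+)=\zeta(t).\tag{2}$$
Throughout, $w$ is measurable and $M=\sup_t|w(t)|<\infty$.

**Definition 1.** A solution on $[0,T)$, $T\le\infty$, is a left-continuous function $x$ with the following properties at every $t\in[0,T)$.

- Either $x(t^+)=x(t)$, or $e_r(t)=0$ and (2) holds.
- On some interval $(t,t+h)$, $x$ is absolutely continuous and satisfies (1) almost everywhere.

This class contains the solutions considered in [4], time-regularized solutions, and solutions continued past an accumulation of resets.

A left-continuous function $f$ is non-increasing if every $t$ has a right neighbourhood on which $f\le f(t)$. Indeed, the inequality $f\le f(t)$ passes to the right end of an interval by left continuity, and then beyond it. Hence monotonicity along a solution need only be checked along flows and at resets. The same argument shows that $\zeta$ satisfies its differential equation throughout, and that $x$ satisfies (1) on every interval without resets.

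Two classical facts about $Z(s)=c(sI-A)^{-1}b$, with $A$ Hurwitz, are used.

**(F1)** If $\inf_{\omega}(1+\omega^2)\Re Z(j\omega)>0$, then there is $P=P^T>0$ with $A^TP+PA<0$ and $Pb=c^T$. Minimality is not required. This is the Meyer–Kalman–Yakubovich lemma [8], [6, Section 3.5].

**(F2)** If $(A,b,c)$ is minimal and $\Re Z(j\omega)\ge0$ for all $\omega$, then the same holds with $A^TP+PA\le0$. This is the positive real lemma [7, Lemma 6.2], which is needed only in Appendix B.

**Lemma 1.** Let $\bar A$ be Hurwitz, $|\gamma|<1$ and $B_0=[1\ \ 0\ \cdots\ 0]^T$. Suppose that, for some $\beta\in\mathbb R$, the function $H(s)=[1\ \ \beta C_e](sI-\bar A)^{-1}B_0$ satisfies
$$\inf_{\omega\ge0}\,(1+\omega^2)\Re H(j\omega)>0.\tag{3}$$
Then there are $K,\lambda>0$ such that every solution, for every bounded input, satisfies
$$|x(t)|\le K\left(e^{-\lambda t}|x(0)|+M\right),\qquad 0\le t<T.\tag{4}$$

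**Proof.** The proof is given in Appendix A. ∎

Since the system is time-invariant, (4) implies both global uniform asymptotic stability for $w=0$ and the UBIBS property.

**Remark 1.** For a bounded Bohl input (an exponential polynomial), (4) also gives global existence. Along a flow $e_r$ is analytic, so it has a first next zero, or no zero, or vanishes identically. In the last two cases the state is allowed to flow. If resets accumulate at a finite time, then $\dot x$ is bounded by (4), so $\zeta$ has a limit and $|x_r|-ct$ is non-increasing for some $c$. Thus $|x_r|$ has a limit, which is zero because $|\gamma|<1$, and the solution can be continued. No lower bound on the time between resets is claimed or needed.

## 3 Stability analysis for first order reset elements

Let $G_0=C_{L_1}C_{L_2}G$, $L=C_RG_0$ and $K_{s_0}=\mathcal C_s(0)$.

**Definition 2** ([4]). For $\omega>0$ the NSV is
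$$\mathcal N(\omega)=\begin{bmatrix}\mathcal N_\chi\\ \mathcal N_\Upsilon\end{bmatrix}=|1+L(j\omega)|^2\,\Re F(j\omega),\qquad F=\begin{bmatrix}F_\chi\\F_\Upsilon\end{bmatrix}=\frac1{1+L}\begin{bmatrix}L\,\mathcal C_s\\ C_R\end{bmatrix}.\tag{5}$$

As in [4], this presupposes that $L(j\omega)$ is finite for $\omega>0$. When $\mathcal N$ never vanishes, its angle is taken in $[-\frac\pi2,\frac{3\pi}2)$, and $\theta_1$ and $\theta_2$ denote the infimum and the supremum of this angle.

Types I and II are described in [4] in two ways: by angles (Remarks 2 and 3 there) and by signs (Definitions 3 and 4 there). The two descriptions differ in a boundary case, so both are admitted here.

**Definition 3.** Let $\sigma=1$ for Type I and $\sigma=-1$ for Type II. The system is of the given type if the following conditions hold.

1. $\sigma K_{s_0}>0$ whenever $G_0$ has a pole at the origin.
2. $\sigma K_{s_0}<0$ whenever the element is a CI.
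3. The NSV satisfies the angle form or the sign form below.

*Angle form.* $\mathcal N$ never vanishes, $\theta_2-\theta_1<\pi$, and $[\theta_1,\theta_2]$ lies in $(-\frac\pi2,\pi)$ for Type I and in $(0,\frac{3\pi}2)$ for Type II.

*Sign form.* The curve $(\sigma\mathcal N_\chi,\mathcal N_\Upsilon)$ avoids the origin and both negative half-axes, and one of the following holds.

- (a) $\mathcal N_\Upsilon\ge0$ for all $\omega>0$.
- (b) $\sigma\mathcal N_\chi\ge0$ for all $\omega>0$.
- (c) The curve avoids the third quadrant and $\delta<\Psi$. Here $\delta$ is the supremum of $|\mathcal N_\Upsilon/\mathcal N_\chi|$ over the part of the curve in the open fourth quadrant, and $\Psi$ is its infimum over the part in the open second quadrant.

**Theorem 1.** Let the reset element be a GFORE or a CI, and suppose that

- $\bar A$ is Hurwitz and no pole-zero cancellation occurs in $L$;
- for the CI, $G_0(0)$ is finite and $L\mathcal C_s$ has relative degree two;
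- the system is of Type I or of Type II;
- $-1<\gamma<1$.

Then (4) holds for some $K,\lambda>0$. In particular, the origin is globally uniformly asymptotically stable for $w=0$, and the system is UBIBS.

These are the hypotheses of [4, Theorem 1] without the last one, which requires $\mathcal C_s=1$ or well-posed reset instants.

**Proof.** The angle form, on which the argument of [3,4] is based, is treated here. The sign form is treated in Appendix B. By Lemma 1 it suffices to establish (3), which takes three steps.

- Step 1: $H$ is expressed through $F$.
- Step 2: The rescaled NSV is extended to a compact curve that avoids the origin.
- Step 3: This curve is placed in an open half-plane.

*Step 1.* Let $w=0$ and add a signal $\mu$ to $\dot x_r$ in (1). Then $H$ is the transfer function from $\mu$ to $x_r+\beta e_r$. Since $D_r=0$, one has $C_rx_r=u_r=C_R(u_1+\mu)$ and $u_1=-G_0u_r$. Hence $C_rx_r=F_\Upsilon\mu$ and $e_r=-F_\chi\mu$. In particular $F$ is stable and strictly proper, and
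$$H=F_\Upsilon/C_r-\beta F_\chi.\tag{6}$$

*Step 2.* The entries of $\Re F(j\omega)$ are even rational functions of $\omega$ that vanish at infinity. Therefore
$$v(\omega)=(1+\omega^2)\Re F(j\omega)$$
extends continuously to $[0,\infty]$. On $(0,\infty)$ it is a positive multiple of $\mathcal N$, so it is non-zero there. For the endpoints, note that $F_\Upsilon=1/(C_R^{-1}+G_0)$.

- If $G_0(0)$ is finite, then $v_\Upsilon(0)\ne0$. Otherwise $v(0)=[K_{s_0}\ \ 0]^T\neq0$.
- For the GFORE, $C_R^{-1}+G_0=s/\omega_r+1+O(1/s)$, so $v_\Upsilon(\infty)=\omega_r^2$. For the CI, $F_\chi$ has relative degree two, so $v_\chi(\infty)\ne0$.

*Step 3.* For both types, $\theta_1>-\frac\pi2$, $\theta_2<\frac{3\pi}2$ and $\theta_2-\theta_1<\pi$. Hence there is
$$\varphi\in(0,\pi)\cap\left(\theta_2-\tfrac\pi2,\ \theta_1+\tfrac\pi2\right).$$
By Step 2, every $v(\omega)$ with $\omega\in[0,\infty]$ is a non-zero vector with angle in $[\theta_1,\theta_2]$. Thus $v_\chi\cos\varphi+v_\Upsilon\sin\varphi$ is positive on $[0,\infty]$ and has a positive minimum. With $\beta=-\cot\varphi/C_r$, equation (6) gives
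$$(1+\omega^2)\Re H(j\omega)=\frac{v_\chi\cos\varphi+v_\Upsilon\sin\varphi}{C_r\sin\varphi},$$
and (3) follows. ∎

For the PCI, a signal added to $\dot x_r$ does not pass through the feedthrough term, so (5) is not the right vector. The replacement below is due to [5].

**Corollary 1.** Let the reset element be a PCI, and define the NSV by (5) with
$$F=\frac{\omega_r}{s(1+L)}\begin{bmatrix}G_0\,\mathcal C_s\\ 1+G_0\end{bmatrix}.\tag{7}$$
Suppose that

- $\bar A$ is Hurwitz, no pole-zero cancellation occurs in $L$, and $|\gamma|<1$;
- $K_{s_0}\ne0$ and $G_0\mathcal C_s$ has relative degree one;
- this NSV satisfies the angle form of either type.

Then (4) holds for some $K,\lambda>0$.

**Proof.** In Step 1 one now has $u_r=C_Ru_1+\omega_r\mu/s$ and $\omega_rx_r=u_r-u_1=(1+G_0)u_r$. Hence (6) holds with $F$ as in (7). In Step 2, $v_\chi(0)=K_{s_0}\neq0$, because $G_0$ has no zero at the origin. Moreover $v_\chi(\infty)\ne0$, because $F_\chi$ has relative degree two. Step 3 is unchanged. ∎

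## 4 Illustrative example

This example shows that [4, Theorem 1] is false for the PCI. Let
$$C_R(s)=1+\frac1{2s},\qquad G(s)=\frac{2-8s}{s^2+11s+5},\qquad C_{L_1}=C_{L_2}=\mathcal C_s=1,\qquad\gamma=0 .$$
There is no cancellation in $L$, $G$ has no pole at the origin, and the characteristic polynomial of the base linear system is $(s+1)^3$. For the NSV (5) used in [4],
$$F_\chi+F_\Upsilon=\frac{(s+\frac12)(s^2+3s+7)}{(s+1)^3},\qquad \Re(F_\chi+F_\Upsilon)(j\omega)=\frac{\omega^6-\omega^4+\frac{23}2\omega^2+\frac72}{(1+\omega^2)^3}.$$
The last expression is positive on $[0,\infty]$, and $\Re F(j\omega)$ is continuous there. Thus $-\frac\pi4<\theta_1\le\theta_2<\frac{3\pi}4$, and the system is of Type I in both forms. All hypotheses of [4, Theorem 1] are satisfied.

Realize the plant as $\ddot p+11\dot p+5p=2u_r$, $y=p-4\dot p$. For $w=0$ one has $u_r=x_r/2-y$, so between resets
$$\ddot p+3\dot p+7p=x_r,\qquad \dot x_r=-y .$$
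The solution starting from $(x_r,p,\dot p)=(0,4,1)$ is
$$p=\left(4+5t-\tfrac{25}2t^2\right)e^{-t},\qquad x_r=-\tfrac{125}2t^2e^{-t},\qquad y=\tfrac{125}2\,t(2-t)e^{-t}.$$
The first reset occurs at $t=2$ and leaves the state $-9e^{-2}(0,4,1)$. By homogeneity, the resets occur at $t=2i$, $i=1,2,\dots$, and
$$x\big((2i)^+\big)=(-9e^{-2})^i\,x(0).$$
Since $9>e^2$, the solution is unbounded, although the input is zero and the resets are evenly spaced.

## 5 Conclusion

The stability test of [4] has been proved for the GFORE and the CI from the Kalman–Yakubovich lemma and a Lyapunov function with one additional term. The proof does not use the boundedness theorem of [1] or any assumption on the spacing of the reset instants, and it gives the stronger estimate (4). For the PCI the original statement has been disproved, and the corrected test of [5] has been proved under the conditions of Corollary 1. The tests of [4] for second order elements have not been examined.

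## Appendix A. Proof of Lemma 1

By (F1) there is $P=P^T>0$ with $\bar A^TP+P\bar A\le-2\epsilon I$ for some $\epsilon>0$, and with first row $[1\ \ \beta C_e]$. Thus
$$x^TPx=x_r^2+2\beta x_rC_e\zeta+\zeta^TP_2\zeta ,$$
where $P_2$ is the lower right block of $P$. Define
$$W=x^TPx+kM|x_r|,\qquad k=\frac{4|\beta D_e|}{1-|\gamma|}.$$
The positive constants $c_i$ below do not depend on the input or on the solution. Clearly
$$c_1|x|^2\le W\le c_2(|x|^2+M^2).\tag{A.1}$$

At a reset $C_e\zeta=-D_er$. Therefore
$$W(t^+)-W(t)=-(1-\gamma^2)x_r^2+2(1-\gamma)\beta D_e\,r\,x_r-4|\beta D_e|M|x_r|\le0 .$$

Along a flow $W$ is absolutely continuous and $\frac{d}{dt}|x_r|\le|\bar Ax+\bar Bw|$. Hence, almost everywhere,
$$\dot W\le-2\epsilon|x|^2+c_3M(|x|+M)\le-\epsilon|x|^2+c_4M^2\le-2\lambda\,(W-c_5M^2),$$
where $2\lambda=\epsilon/c_2$ and the last step uses (A.1).

It follows that $e^{2\lambda t}(W-c_5M^2)$ is non-increasing. By (A.1),
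$$c_1|x(t)|^2\le c_2e^{-2\lambda t}|x(0)|^2+(c_2+c_5)M^2,$$
which implies (4). ∎

## Appendix B. Proof of Theorem 1 for the sign form

Replacing $\mathcal C_s$ by $-\mathcal C_s$ leaves the solutions unchanged and interchanges the two types, so let $\sigma=1$. The first two cases below reduce to the angle form. The third contains the boundary case.

*Case 1: (a) fails.* Then $\mathcal N_\chi\not\equiv0$, since the negative $\Upsilon$-axis is avoided. The function $F_\chi$ is stable and has relative degree at least two, so Cauchy's theorem gives $\int_0^\infty\Re F_\chi(j\omega)\,d\omega=0$. Hence $\mathcal N_\chi$ changes sign and (b) fails too. Thus (c) holds, and both the second and the fourth quadrant are visited. Consequently $\theta_1=-\arctan\delta$ and $\theta_2=\pi-\arctan\Psi$, with $0<\delta<\Psi<\infty$. This gives the angle form.

*Case 2: (a) holds and the element is a GFORE.* The angle of $\mathcal N$ lies in $[0,\pi)$. By Step 2 and condition 1 of Definition 3, neither $v(0)$ nor $v(\infty)$ lies on the closed negative $\chi$-axis. By compactness $0\le\theta_1\le\theta_2<\pi$, which gives the angle form.

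*Case 3: (a) holds and the element is a CI.* Here $\theta_2=\pi$ is possible, and (4) is proved directly.

The function $F_\Upsilon=1/(s+G_0)$ is positive real, so it has no zero in the open right half-plane. Thus $G_0$ has no pole there, and by hypothesis it has none on the imaginary axis. Moreover $\Re G_0(j\omega)=\omega^2\mathcal N_\Upsilon\ge0$.

Let $\eta$ be the state of the cascade $G_0$. Its realization $(A_0,b_0,c_0)$ is minimal because there is no cancellation. Let $\Pi$ be the matrix given by (F2), and set
$$z=(x_r,\eta),\qquad \|\eta\|^2=\eta^T\Pi\eta,\qquad\|z\|^2=x_r^2+\|\eta\|^2 .$$
For $w=0$ the flow is $\dot x_r=-c_0\eta$, $\dot\eta=A_0\eta+b_0x_r$. Its matrix $A_1$ is Hurwitz, and $\Pi b_0=c_0^T$ shows that $\|z\|$ does not increase along it. Likewise $\|\eta\|$ does not increase along $\dot\eta=A_0\eta$. Therefore
$$\|e^{A_1\tau}\|<1,\qquad\|e^{A_0\tau}\|<1\qquad(\tau>0).$$
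Otherwise some non-zero orbit would have constant norm on $[0,\tau]$, and by analyticity for all time, which is impossible for a Hurwitz matrix.

Below, $c$ denotes constants independent of the solution, the input, $t$ and $N$. Resets do not increase $\|z\|$, so $\|z(t)\|-cMt$ is non-increasing. Fix $t$ with $t+1<T$, put $R=\|z(t)\|+M$, and split $[t,t+1)$ into $N$ equal half-open intervals. On them $|\dot x_r|\le cR$. There are two possibilities.

- Some interval contains no reset. Then
$$\|z(t+1)\|\le\|e^{A_1/N}\|\,\|z(t)\|+cM.$$
- Every interval contains a reset. Across each interval $|x_r|$ is then mapped to at most $|\gamma||x_r|+cR/N$. Hence $|x_r|\le(|\gamma|^{i}+c/N)R$ on the closure of the interval with index $i=0,\dots,N-1$. Both $|x_r(t+1)|$ and $\int_t^{t+1}|x_r|$ are therefore at most $cR/N$. Variation of constants for $\eta$ gives
$$\|z(t+1)\|\le\left(\|e^{A_0}\|+c/N\right)\|z(t)\|+cM.$$

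Fix $N$ so large that $\|e^{A_0}\|+c/N<1$. In both cases $\|z(t+1)\|\le q\|z(t)\|+cM$ with a fixed $q<1$. Iterating, and using the monotonicity of $\|z(t)\|-cMt$ between integer times, gives (4) for $z$. The remaining states belong to the stable filter $\mathcal C_s$, whose input is linear in $z$ and $r$. Hence (4) holds for $x$, after adjusting $K$ and $\lambda$. ∎
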